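\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Z}{\mathbb{Z}}

\title{A Short Proof of the APX-hardness of the Traveling Tournament Problem for Fixed $k\ge 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Traveling Tournament Problem (TTP-$k$) asks for a double round-robin schedule of least total traveling distance in which no two teams meet on successive days and no team plays more than $k$ home games or $k$ away games in a row. Zhao and Xiao proved that TTP-$k$ is APX-hard for every fixed $k\ge3$. We give a simpler proof of their theorem by a direct reduction from packing $k$-vertex paths in bounded-degree graphs. The only schedule it needs is the classical circle method, played twice, with venues chosen by a parity rule. The instances are metric and use only the distances $k-1$, $k$ and $2k-2$ between distinct teams.
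\end{abstract}

\section{Introduction}
The traveling tournament problem was formulated by Easton, Nemhauser and Trick~\cite{ENT} and has become a standard model in sports scheduling; see~\cite{survey} for a recent survey. An even number $N$ of teams play for $2(N-1)$ days. Every team has one game per day and hosts every other team exactly once. The following rules apply.

\medskip
\noindent\textbf{Traveling Tournament Problem (TTP-$k$)}
\begin{itemize}
\item \emph{No-repeat}: The two games of a pair of teams are not on successive days.
\item \emph{Direct-traveling}: A team starts and finishes at home, and goes straight from each day's venue to the next.
\item \emph{At-most-$k$}: A run of home games, or of away games, has length at most $k$.
\end{itemize}
The input is a metric $w$ on the teams' homes. The \emph{weight} of a schedule is the total distance traveled by the teams, and it is to be minimized.

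TTP-2 has a polynomial-time approximation scheme (PTAS)~\cite{TW2,Imahori,ZX2}. NP-hardness was shown by Thielen and Westphal~\cite{TW} for $k=3$, by Chatterjee~\cite{Chatterjee} for fixed $k>3$, and by Bhattacharyya~\cite{Bhattacharyya} for $k=N-1$. Bendayan \emph{et al.}~\cite{BCC} strengthened the last result to APX-hardness. Zhao and Xiao~\cite{ZX} then proved APX-hardness for every fixed $k\ge3$. Theirs is the only earlier proof of this theorem that we know of.

In this paper, we give a simpler proof. Both proofs rest on Kann's theorem on packing paths~\cite{Kann}, which is the only result we use without proof. Zhao and Xiao pass from path packing to the $k$-tour cover problem ($k$-TC), and then to restricted, boosted and saturated forms of it. They place almost all teams at the depot and assemble a schedule from three constructions. We use two observations instead. First, if almost all distances are equal, then all teams face nearly the same routing problem, so no depot is needed. Second, a parity rule for the venues makes the ordinary circle method follow a prescribed family of road trips. Table~\ref{compare} compares the proofs.

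\begin{table}[ht]
\centering
\small
\begin{tabular}{l|l|l}
\hline
 & Zhao and Xiao~\cite{ZX} & This paper\\
\hline
Intermediate problems & $k$-TC and its variants & none\\
Number of teams & $\Theta(n^3)$ & $2kn+4$\\
Schedule & two kinds of super-games, and & one single round-robin,\\
 & a special TTP-2 schedule & played twice\\
Distances & zero for almost all pairs & $k-1$, $k$ or $2k-2$\\
\hline
\end{tabular}
\caption{The two reductions, starting from path packing in a graph with $n$ vertices.}
\label{compare}
\end{table}

Several ingredients come from earlier work. According to~\cite{survey}, Easton already used partition into paths to show that the routing problem of a single team is NP-hard. The tails in Section~\ref{instance} adapt the gadget of Asano \emph{et al.}~\cite{AKTT}, as presented in~\cite[Appendix A]{ZX}, which gives each vertex $k-1$ companions. Reading a solution off the cheapest itinerary is as in~\cite{ZX}. Circle-method schedules with long home and away runs appear in~\cite{FIMM,YIMM,WN,ZX5}. The order of our second half, the argument at its junction with the first half, and the device of reversing one game next to the fixed team can all be found in~\cite{ZX5}. There, the runs are tied to positions in the rotation, so different teams group their opponents differently. Our parity rule ties the runs to fixed groups of teams, an effect that~\cite{ZX,ZXX} obtain with super-teams.

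\section{Preliminary}
Throughout, $k\ge3$ is fixed. A \emph{$k$-path} is a simple path with $k$ vertices. A \emph{packing} in a graph is a set of vertex-disjoint $k$-paths; it need not cover the graph. A \emph{road trip} of a team is a maximal run of its away games. A road trip through $j$ venues consists of $j+1$ \emph{legs}, counting the legs from and to home. For a sequence $B$ of teams, $w(B)$ is the sum of the distances between consecutive members.

\subsection{APX-hardness and PTAS-reduction}
A problem is APX-hard if every problem in APX has a PTAS-reduction to it. Such reductions compose, so it suffices to give one from a known APX-hard problem. We use the following form.

\begin{definition}[see~\cite{Crescenzi}]\label{reduction}
A maximization problem $\Pi$ PTAS-reduces to a minimization problem $\Xi$ if, for every rational $\varepsilon\in(0,1)$, we can compute a $\delta>0$ such that:
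\begin{enumerate}
\item each instance $I$ of $\Pi$ can be turned into an instance $J$ of $\Xi$;
\item each solution of $J$ can be turned into a solution of $I$;
\item if the former solution has value at most $(1+\delta)\OPT(J)$, then the latter has value at least $(1-\varepsilon)\OPT(I)$.
\end{enumerate}
Both transformations must take polynomial time for each fixed $\varepsilon$.
\end{definition}

\subsection{The Framework of the Reduction}
Section~\ref{packing} states the source problem, and Section~\ref{instance} turns a graph into an instance $J$ of TTP-$k$. Let $\nu$ be the size of a largest packing in the graph. We show that the optimal distance per team in $J$ is $L-\nu\pm O(1)$, for an explicit number $L=O(\nu)$. Section~\ref{upper} proves the upper bound by constructing a schedule. Section~\ref{lower} proves the lower bound by extracting a packing from any schedule, and deduces the theorem.

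\begin{theorem}\label{main}
For every fixed $k\ge3$, TTP-$k$ is APX-hard, even on metrics in which all distances between distinct teams lie in $\{k-1,k,2k-2\}$.
\end{theorem}

\section{The Maximum $k$-Path Packing Problem}\label{packing}
We start from Kann's theorem on bounded $H$-matching, taking $H$ to be a $k$-path.

\begin{theorem}[Kann~\cite{Kann}]\label{kann}
For every fixed $k\ge3$, there is a constant $\Delta\ge2$ such that finding a largest packing in a graph of maximum degree at most $\Delta$ is APX-hard.
\end{theorem}

Let $G$ be such a graph, and let $\nu$ be the size of its largest packing. Delete every vertex that lies on no $k$-path. This takes polynomial time and changes no packing. If nothing remains, the empty packing is optimal, so assume that $G$ now has $n\ge1$ vertices.

Every $k$-path meets a largest packing. Hence every vertex is at most $k-1$ edges away from one of the $k\nu$ vertices of that packing, and
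\begin{equation}\label{linear}
n\le k\nu\,(1+\Delta+\dots+\Delta^{k-1})\le k\Delta^k\nu .
\end{equation}

\section{The Construction of the Instance}\label{instance}
Give each vertex $v$ of $G$ a \emph{tail}: a $k$-path that starts at $v$ and continues through $k-1$ new vertices. Then add $kn+4$ isolated \emph{spare} vertices. The resulting graph $G^+$ has maximum degree at most $\Delta+1$. Its $N=2kn+4$ vertices are the teams of $J$.

Put $D=2k-2$. For distinct teams $x$ and $y$, let $w(x,y)=D-s(x,y)$, where the \emph{saving} $s$ is
\[
s(x,y)=
\begin{cases}
k-1 & \text{if $xy$ is an edge of $G$},\\
k-2 & \text{if $xy$ is an edge of a tail},\\
0 & \text{otherwise}.
\end{cases}
\]
The distances $k-1$, $k$ and $2k-2$ all lie between $D/2$ and $D$, so $w$ is a metric. The construction takes polynomial time, which gives the first property in Definition~\ref{reduction}.

For the analysis, we set
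\[
M=N-1,\qquad q=2n+1,\qquad L=D(M+q)-(k-1)(k-2)n,
\]
and we use the constant $C=(10k+\Delta+2)D$.

\section{The Upper Bound}\label{upper}
Fix a largest packing of $G$. We arrange all teams but one into sequences, called \emph{blocks}:
\begin{itemize}
\item each of the $\nu$ paths of the packing is a block;
\item each of the $n$ tails is a block, with its first vertex replaced by a spare team if the packing uses that vertex;
\item the remaining $k(n-\nu)+4$ spare teams form $n-\nu$ blocks of size $k$, one block of size $3$, and one leftover team, called $\infty$.
\end{itemize}
There are $q$ blocks, containing $M$ teams in all. Consecutive members of blocks span $(k-1)\nu$ edges of $G$ and $(k-1)n-k\nu$ tail edges. Their total saving is
\[
(k-1)^2\nu+(k-2)\bigl((k-1)n-k\nu\bigr)=(k-1)(k-2)n+\nu .
\]
Since $\sum_B(|B|+1)=M+q$, it follows that
\begin{equation}\label{blocks}
\sum_B\bigl(2D+w(B)\bigr)=L-\nu .
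\end{equation}
A road trip along $B$ has length at most $2D+w(B)$. We therefore want a schedule in which almost every team travels along almost every block.

\subsection{The construction of the schedule}
The construction uses only that $M$ and $q\ge3$ are odd and that each block has between $2$ and $k$ teams. Write the blocks one after another around a circle, and label their teams by $\Z_M$ in this order.

\medskip
\noindent\textbf{Opponents.} We use the circle method. In round $\Gamma_t$, for $t\in\Z_M$, team $x\in\Z_M$ plays $t-x$, unless $2x=t$, in which case it plays $\infty$. Since $M$ is odd, each round is a perfect matching, and each pair of teams meets in exactly one round.

\medskip
\noindent\textbf{Venues.} For distinct $x,y\in\Z_M$, let $c(x,y)$ be the number of block boundaries crossed by the walk $x,x+1,\dots,y$. Then $c(x,y)+c(y,x)=q$ is odd, so exactly one of these two numbers is even.
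\begin{description}
\item[Rule 1.] Team $x$ hosts $y$ if $c(x,y)$ is even.
\item[Rule 2.] Overriding Rule 1, team $x$ always hosts $x+1$.
\item[Rule 3.] Team $\infty$ is at home in $\Gamma_0,\Gamma_2,\dots,\Gamma_{M-1}$ and away in the other rounds.
\end{description}
Table~\ref{example} shows a small example.

\begin{table}[ht]
\centering
$\begin{array}{c|ccccccccc}
 & \Gamma_0&\Gamma_1&\Gamma_2&\Gamma_3&\Gamma_4&\Gamma_5&\Gamma_6&\Gamma_7&\Gamma_8\\
\hline
0 & \infty&\bm1&\bm2&3&4&5&\bm6&\bm7&8\\
1 & \bm8&0&\infty&\bm2&3&4&5&\bm6&\bm7\\
2 & \bm7&\bm8&0&1&\infty&\bm3&4&5&\bm6\\
\hline
3 & 6&7&8&\bm0&\bm1&2&\infty&\bm4&\bm5\\
4 & \bm5&6&7&8&\bm0&\bm1&\bm2&3&\infty\\
5 & 4&\bm{\infty}&\bm6&7&8&\bm0&\bm1&\bm2&3\\
\hline
6 & \bm3&\bm4&5&\bm{\infty}&\bm7&\bm8&0&1&2\\
7 & 2&\bm3&\bm4&\bm5&6&\bm{\infty}&\bm8&0&1\\
8 & 1&2&\bm3&\bm4&\bm5&6&7&\bm{\infty}&\bm0\\
\hline
\infty & \bm0&5&\bm1&6&\bm2&7&\bm3&8&\bm4
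\end{array}$
\caption{The opponents of each team for $k=3$ and blocks $(0,1,2)$, $(3,4,5)$, $(6,7,8)$. Bold entries are home games.}
\label{example}
\end{table}

\begin{lemma}\label{cyclic}
When $\Gamma_0,\dots,\Gamma_{M-1}$ are read cyclically, no team has a run of more than $k$ home games or away games.
\end{lemma}
\begin{proof}
The runs of $\infty$ have length at most $2$. Starting in round $\Gamma_{2x+1}$, a team $x\in\Z_M$ meets $x+1,x+2,\dots,x-1$ and then $\infty$. Along this list, $c(x,y)$ is $0$ on the teams after $x$ in its own block, then $1,\dots,q-1$ on the other blocks in turn, and then $q$ on the teams before $x$ in its own block. Write $H$ for home and $A$ for away. For these $M-1$ games, Rule~1 gives the word
\[
H^{a}\,A^{b_1}H^{b_2}\cdots A^{b_{q-2}}H^{b_{q-1}}\,A^{a'},
\qquad 0\le a,a'\le k-1,\quad 2\le b_i\le k .
\]
Rule~2 sets the first letter to $H$ and the last to $A$. If $a=0$, it turns $A^{b_1}$ into $HA^{b_1-1}$. If $a'=0$, it turns $H^{b_{q-1}}$ into $H^{b_{q-1}-1}A$. It changes nothing else.

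As $b_1,b_{q-1}\ge2$, the resulting word has no run longer than $k$. It begins with a run of $H$'s and ends with a run of $A$'s, each of length at most $k-1$. Cyclically, the game against $\infty$ lies between these two runs, and it lengthens one of them by one.
\end{proof}

Let $\overline{\Gamma}_t$ be $\Gamma_t$ with all venues reversed. The schedule is
\begin{equation}\label{schedule}
\Gamma_0,\ \Gamma_1,\ \dots,\ \Gamma_{M-2},\ \Gamma_{M-1},\qquad
\overline{\Gamma}_{M-2},\ \overline{\Gamma}_{M-1},\ \overline{\Gamma}_0,\ \dots,\ \overline{\Gamma}_{M-3}.
\end{equation}

\begin{lemma}\label{feasible}
The schedule \eqref{schedule} is feasible for TTP-$k$.
\end{lemma}
\begin{proof}
Each pair meets once in each half, at opposite venues. The rounds $\Gamma_{M-1}$ and $\overline{\Gamma}_{M-2}$ have no pair in common, so the no-repeat constraint holds. Both halves follow the cyclic order of the rounds, so Lemma~\ref{cyclic} bounds the runs inside each half. Finally, a run that contains both $\Gamma_{M-1}$ and $\overline{\Gamma}_{M-2}$ contains neither $\Gamma_{M-2}$ nor $\overline{\Gamma}_{M-1}$, since these have the opposite venues. Such a run has length $2$.
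\end{proof}

\subsection{The quality of the schedule}
\begin{lemma}\label{ub}
$\OPT(J)\le N(L-\nu+C)$.
\end{lemma}
\begin{proof}
Fix $x\in\Z_M$. Call a block \emph{bad} if it contains $x-1$, $x$, $x+1$, or the opponent of $x$ on the first day of either half. At most five blocks are bad. In each half, $x$ meets the members of any other block $B$ on consecutive days and in order. These games follow Rule~1, and $c(x,\cdot)$ is constant on $B$, so in one of the halves they are all away games.

By the triangle inequality, inserting a return home between two games does not shorten the route of $x$. We may therefore charge $x$ for one round trip along each block that is not bad, and for one round trip to each remaining opponent. At most $5k$ opponents remain, including $\infty$. By \eqref{blocks}, team $x$ travels at most $L-\nu+10kD$.

Team $\infty$ travels at most $2DM$. So the schedule has weight at most $M(L-\nu+10kD+2D)\le N(L-\nu+C)$.
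\end{proof}

\section{The Lower Bound}\label{lower}
The next lemma gives the second property in Definition~\ref{reduction}.

\begin{lemma}\label{lb}
From a feasible schedule for $J$ of weight $S$, we can find in polynomial time a packing of $G$ of size $p\ge L-C-S/N$.
\end{lemma}
\begin{proof}
Choose a team $x$ that travels at most $S/N$. It visits $M>2kn$ venues, at most $k$ per road trip. So it makes at least $2n+1=q$ road trips, with at least $M+q$ legs in all. Each leg has length $D$ minus its saving, and we now bound the savings.

At most $\Delta+1$ edges of $G^+$ are incident to $x$, and $x$ travels along each of them at most twice. So the legs from and to home save at most $2(\Delta+1)(k-1)\le C$.

The other legs form a graph $F$ consisting of vertex-disjoint paths with at most $k$ vertices each. The edges of $G$ in $F$ form vertex-disjoint paths $P_1,\dots,P_r$, where $P_i$ has $j_i$ vertices and $2\le j_i\le k$. We output those with $j_i=k$. Let $p$ be their number.

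If $v$ lies on some $P_i$, then $F$ misses an edge of the tail of $v$. Otherwise one component of $F$ would contain the $k$ vertices of that tail and also a neighbor of $v$ in $G$. Hence the total saving on $F$ is at most
\begin{align*}
(k-1)\sum_i(j_i-1)+(k-2)\Bigl((k-1)n-\sum_i j_i\Bigr)
&=(k-1)(k-2)n+\sum_i(j_i-k+1)\\
&\le(k-1)(k-2)n+p .
\end{align*}
Therefore $S/N\ge D(M+q)-(k-1)(k-2)n-p-C=L-p-C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Theorem~\ref{kann}, it remains to check the third property in Definition~\ref{reduction}. By \eqref{linear},
\[
L\le D(2kn+2n+4)\le 4kDn\le\gamma\nu,\qquad\text{where }\gamma=4k^2D\Delta^k .
\]
Given $\varepsilon\in(0,1)$, put $\delta=\varepsilon/(2\gamma)<1$. If $n<6Ck\Delta^k/\varepsilon$, then $G$ has constant size, and we ignore the schedule and find a largest packing by exhaustive search. Otherwise \eqref{linear} gives $3C\le\varepsilon\nu/2$. From a schedule of weight $S\le(1+\delta)\OPT(J)$, Lemmas~\ref{ub} and~\ref{lb} then give a packing of size
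\[
p\ge L-C-(1+\delta)(L-\nu+C)\ge\nu-\delta L-3C\ge(1-\varepsilon)\nu .\qedhere
\]
\end{proof}

\section{Conclusion}
We have reproved the theorem of Zhao and Xiao that TTP-$k$ is APX-hard for every fixed $k\ge3$, using one reduction and one schedule. The hardness already holds when the distances between distinct teams take three values that are within a factor of two of each other. We did not try to optimize the inapproximability constant. The argument says nothing about TTP-2, since packing $2$-paths is the maximum matching problem. Whether TTP-2 can be solved in polynomial time is listed as open in~\cite{survey}.

\end{document}
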